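\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\bv{{\bm v}}
\def\bx{{\bm x}}
\def\bz{{\bm z}}
\def\bfo{{\bm 1}}
\def\R{{\mathbb R}}
\def\B{{\mathbb B}}
\def\Sp{{\mathbb S}}
\def\Ical{{\mathcal I}}
\def\Rnd{{\mathsf R}}
\def\Wrk{{\mathsf W}}

\title{How many evaluations does it take to project onto the intersection of $\ell_1$ and $\ell_2$ balls or spheres?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projecting a vector of $\R^n$ onto the intersection of an $\ell_1$ ball or sphere of radius $t$ with the unit $\ell_2$ ball or sphere reduces to finding the root of one piecewise quadratic function. We determine how often this function has to be evaluated, over all deterministic or randomized methods and with all derivatives available. For $L$-bit data and $N=n-t^2$, the answer is of order $\min\{N,\,L/\log(2+L/\log N)\}$. We also obtain the leading constant, the number of rounds when several points are evaluated at once, and the number of components that must be scanned. It follows that the quadratic approximation secant bisection method of Liu, Wang and Song uses an optimal number of evaluations up to a constant factor. It also follows that no method based on evaluations has $O(n\log n)$ worst-case cost uniformly in the precision.
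\end{abstract}

\section{Introduction}

We study the cost of the three projection problems
\begin{equation}\label{prob}
\mathop{\rm minimize}_{\bx\in\Omega}\ \tfrac12\|\bx-\bv\|_2^2,\qquad
\Omega\in\{\B_1^t\cap\B_2,\ \ \B_1^t\cap\Sp_2,\ \ \Sp_1^t\cap\Sp_2\}.
\end{equation}
Here $\B_1^t,\Sp_1^t\subset\R^n$ are the $\ell_1$ ball and sphere of radius $t$, and $\B_2,\Sp_2$ are the Euclidean unit ball and sphere. By symmetry we may take $\bv\ge0$. These problems are solved repeatedly in sparse matrix factorization \cite{Hoyer04}, sparse principal component analysis \cite{Witten09} and dictionary learning \cite{TRP15}.

Liu, Wang and Song \cite{LWS} showed that, outside some simpler cases, all three have the solution
\begin{equation}\label{eq:x}
\bx^*=(\bv-\lambda^*\bfo)^+/\|(\bv-\lambda^*\bfo)^+\|_2,
\end{equation}
where $\lambda^*$ is the smallest root of
\[
\phi(\lambda)=\|(\bv-\lambda\bfo)^+\|_1^2-t^2\|(\bv-\lambda\bfo)^+\|_2^2 .
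\]
The fastest solvers in their experiments do not sort $\bv$. They evaluate $\phi$, or a related function, at points chosen by bisection, secant, Newton or quadratic steps. This raises a question about the reduction itself: \emph{how many evaluations does the best possible rule for choosing these points need?} Counting bits gives no answer, because a single evaluation returns as many digits as are wanted in the root.

Let $N=n-t^2$, and let $L$ be the number of bits of the data or of the desired accuracy. Our results are the following.
\begin{itemize}
\item With $P$ evaluations per round, the optimal number of rounds is of order $\min\{N,1+L/\Gamma\}$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\log_2(P+1)+\log_2\Big(1+\frac{L}{\log_2N}\Big).
\end{equation}
It is $(1+o(1))L/\Gamma$ when $\Gamma\to\infty$, $L/\Gamma\to\infty$ and $L/\Gamma=o(N)$. The upper bound is deterministic, and the lower bound holds for randomized methods on integer data.
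\item Suppose an evaluation is charged only for the components in the current bracket, and $t^2\le n/2$. Then the optimal total cost is of order $n\min\{n,L/\log L\}$.
\item Of the two sorting-free methods of \cite{LWS}, the one with quadratic steps has an optimal number of evaluations up to a constant factor. The one with Newton steps does not.
\end{itemize}

\subsection{Organization}
Earlier work is reviewed in \S\ref{sec.related}, and \S\ref{sec.function} proves the facts about $\phi$ that we need. The hard instances are built in \S\ref{sec.hard}, and the algorithms are analyzed in \S\ref{sec.alg}. The two sides are combined in \S\ref{sec.main}, and \S\ref{sec.concl} concludes.

\subsection{Notation}
We write $\tau=t^2$ and assume $2\le\tau\le n-2$, so $N\ge2$. The numbers $L\ge2$ and $P\ge1$ are integers, $\log$ has base $2$, and
\[
M=2^L,\qquad \nu=\log N,\qquad \chi=L/\nu .
\]
All implied constants are absolute. As in \cite{LWS}, let $\Ical_\lambda=\{i:v_i\ge\lambda\}$ and
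\[
I_\lambda=|\Ical_\lambda|,\qquad s_\lambda=\sum_{i\in\Ical_\lambda}v_i,\qquad w_\lambda=\sum_{i\in\Ical_\lambda}v_i^2 .
\]
An \emph{evaluation} at $\lambda\in\R$ returns $I_\lambda,s_\lambda,w_\lambda$ exactly. These determine both norms of $(\bv-\lambda\bfo)^+$ and the whole quadratic piece of $\phi$ at $\lambda$. The evaluation also returns the largest component below $\lambda$ and the smallest component not below $\lambda$, when they exist. These neighbors are used in \cite{TRP15}; our algorithms ignore them.

A \emph{method} knows $n,t,L$ and the largest component $v_{\max}$, and otherwise learns about $\bv$ only through evaluations. It works in rounds. In each round it chooses at most $P$ points, using all earlier answers and possibly randomness. Its memory and computing power are unlimited. For every $\bv\in[0,M]^n$ it must, with probability at least $2/3$, output a number within distance $1$ of $\lambda^*$. After scaling, this is tolerance $2^{-L}$ for data in $[0,1]^n$. Let $\Rnd$ be the least worst-case number of rounds of a method.

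For $P=1$ we also count scanned components. The \emph{cost} of an evaluation at $\lambda$ is the number of components in $[l,r)$, where $l\le\lambda<r$ are the nearest points evaluated earlier (infinite if there are none). Thus components already separated from $\lambda$ are free, as in the bracket updates of \cite[\S5.2]{LWS}. Let $\Wrk$ be the least worst-case total cost of a method.

\section{Related methods}\label{sec.related}

{\bf Root finding for the projection.}
Yu, Su and Fei-Fei \cite{YSF12} apply bisection to an auxiliary function for the convex problem. Thom, Rapp and Palm \cite{TRP15} treat the two spheres and stop once the piece containing the root is known. On $L$-bit integers, their analysis gives $L+O(1)$ evaluations and $O(nL)$ operations. Liu, Wang and Song \cite{LWS} combine secant and bisection steps with either a Newton step (SSNSB) or the root of the current quadratic piece (QASB). They state a worst-case complexity of $O(n\log n)$, without a dependence on the precision, and observe $O(n)$ in practice. We know of no earlier lower bound for \eqref{prob} that covers all ways of choosing the evaluation points.

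{\bf Sorting and selection.}
Sorting solves \eqref{prob} in $O(n\log n)$ operations \cite{LWS}. For related threshold problems, pivoting on medians takes linear time \cite{Brucker84,Condat16,Condat26}, and the same idea applies to $\phi$. Such algorithms inspect individual components and fall outside our model. Our lower bound shows that some access of this kind is necessary for a subquadratic bound independent of $L$.

{\bf Newton's method for piecewise linear functions.}
Radzik \cite{Radzik92} used the fact that, in a Newton step, the ratio of successive values and the ratio of successive slopes sum to at most one. Upper bounds of the same shape as ours are known for Newton's method in fractional combinatorial optimization \cite{ME94,Radzik92}, and stepping beyond the Newton point is used in \cite{DKNV23}. Our upper bounds adapt these ideas to $\phi$. Slow examples for particular Newton-type methods are known for the simplex and the quadratic knapsack problem \cite{CMS14,Condat16}.

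{\bf Optimal root finding.}
Gross and Johnson \cite{GJ59} study minimax search for the zero of a convex function. On classes of smooth functions, bisection is optimal in the worst case \cite{Sikorski82}, and a secant--bisection hybrid is almost optimal on average \cite{NRW95}. These results do not transfer to $\phi$, which is generated by only $n$ numbers. Hiding the solution in nested intervals is a standard lower bound technique \cite{NY83}. Moment matching is used in \cite{MSV26} for a search problem in which one list of moments is given in advance. Here the moments must match in every interval of the hierarchy, exactly and with integer points, while the root stays in the innermost one.

\section{Properties of the auxiliary function}\label{sec.function}

Define
\[
A(\lambda)=\|(\bv-\lambda\bfo)^+\|_1,\qquad D(\lambda)=I_\lambda-\tau,\qquad G(\lambda)=2A(\lambda)D(\lambda).
\]
We first recall some facts from \cite[\S3]{LWS}. They hold for any vector with more than $\tau$ components. The function $\phi$ is continuous and piecewise quadratic, with left derivative $-G$. It tends to $+\infty$ at $-\infty$ and vanishes at $v_{\max}$. If $\phi(\lambda)>0$, then $D(\lambda)>0$ by the Cauchy--Schwarz inequality, so $G$ is positive and nonincreasing on $(-\infty,\lambda]$. Therefore
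\begin{equation}\label{eq:sign}
\phi(\lambda)>0\iff\lambda<\lambda^*,
\end{equation}
and $\phi$ is convex and decreasing on $(-\infty,\lambda^*]$.

When $D(l)>0$, the quadratic piece
$\varphi_l(\lambda)=(s_l-I_l\lambda)^2-\tau\sum_{i\in\Ical_l}(v_i-\lambda)^2$
has the smaller root
\begin{equation}\label{eq:Q}
Q(l)=\frac1{I_l}\left(s_l-t\sqrt{\frac{I_lw_l-s_l^2}{I_l-\tau}}\right).
\end{equation}
If $l\le\min_iv_i$ and $\phi(l)\le0$, then $\lambda^*=Q(l)$. For a vector made of $a-1$ copies of $y$ and one component $y+H$, with $a>\tau$ and $H>0$, formula \eqref{eq:Q} gives
\begin{equation}\label{eq:two}
\lambda^*=y-\frac Ha\left(t\sqrt{\frac{a-1}{a-\tau}}-1\right).
\end{equation}

Part (ii) of the next lemma is an analogue of Radzik's inequality for the quadratic step. It involves the count $D$ in place of the slope $G$.

\begin{lemma}\label{lem.step}
Let $l<\lambda^*$, $q=Q(l)$, $\Delta=q-l$ and $S=(s_l-I_lq)/\tau\ge0$.
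\begin{enumerate}
\item[(i)] $\Delta>0$ and $\frac12G(l)\Delta\le\phi(l)\le G(l)\Delta$.
\item[(ii)] If no component lies in $[l,q)$, then $q=\lambda^*$. Otherwise $q<\lambda^*$. In both cases
\[
\frac{\phi(q)}{\phi(l)}+\frac{D(q)}{D(l)}\le1 .
\]
\item[(iii)] $\sum_{i\in\Ical_l}(v_i-q-S)^2=D(l)S^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The convex quadratic $\varphi_l$ is positive at $l$ and nonpositive at its vertex $s_l/I_l\ge l$, so $\Delta>0$. Integrating $\varphi_l'(\lambda)=-2D(l)(s_l-I_l\lambda)$ over $[l,q]$ gives
\begin{equation}\label{eq:phil}
\phi(l)=D(l)\Delta(2\tau S+I_l\Delta).
\end{equation}
Since $A(l)=\tau S+I_l\Delta$, both inequalities follow.

(ii) The definition of $S$ and the equation $\varphi_l(q)=0$ give
\begin{equation}\label{eq:mom}
\sum_{i\in\Ical_l}(v_i-q)=\tau S,\qquad \sum_{i\in\Ical_l}(v_i-q)^2=\tau S^2 .
\end{equation}
There are $j=D(l)-D(q)$ components in $[l,q)$. If $j=0$, then $\phi=\varphi_l$ on $[l,q]$, so $q=\lambda^*$ and the inequality holds. Let $j\ge1$, and let $\alpha\le j\Delta$ and $\beta\le j\Delta^2$ be the sums of $q-v_i$ and of $(q-v_i)^2$ over these components. By \eqref{eq:mom},
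\[
\phi(q)=(\tau S+\alpha)^2-\tau(\tau S^2-\beta)=2\tau S\alpha+\alpha^2+\tau\beta>0 .
\]
Hence $q<\lambda^*$ and $D(q)>0$, that is, $j+\tau<I_l$. By \eqref{eq:phil},
\[
\phi(q)\le j\Delta\big(2\tau S+(j+\tau)\Delta\big)\le\frac{j}{D(l)}\phi(l).
\]

(iii) Expand the square and use \eqref{eq:mom}.
\end{proof}

The next lemma measures how the root moves when components are added just above it. We identify a vector with the multiset of its components. For a multiset $U$ we write $\lambda^*(U)$ for its root, and unions count multiplicities.

\begin{lemma}\label{lem.steer}
Let $d=|U|-\tau>0$ and $\xi=\lambda^*(U)<\bar y\le\min U$. Suppose that at least $\tau$ elements of $U$ are at least $\bar y+2(\bar y-\xi)$. Let $g\ge1$ be an integer, let $\gamma=g/(d+g)$, and let $f(y)$ be the root of $U$ together with $g$ copies of $y$. Then $f(\xi)=\xi$ and
\[
\tfrac12\gamma(y'-y)\le f(y')-f(y)\le\gamma(y'-y)\qquad\text{for }\ \xi\le y\le y'\le\bar y .
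\]
\end{lemma}

\begin{proof}
Let $\bz=\bz(y)$ be the enlarged vector, and let $q(y)$ be given by \eqref{eq:Q} applied to all its components. The elements of $U$ are not all equal, since otherwise $\xi=\min U$. Hence $q$ is smooth. It is the unique solution of
\[
\sum_i(z_i-q)=t\|\bz-q\bfo\|_2,
\]
so $q(\xi)=\xi$. Differentiating this equation gives
\begin{equation}\label{eq:qprime}
q'(y)=\gamma\left(1-\frac{t\,(y-q)}{\|\bz-q\bfo\|_2}\right).
\end{equation}

The function $y-q(y)$ vanishes at $\xi$ and has derivative $1-\gamma>0$ at each of its zeros. It is therefore nonnegative on $[\xi,\bar y]$. Thus $q(y)\le y=\min_iz_i$, which shows $q=f$ on this interval. The hypothesis on $U$ also gives $\|\bz-q\bfo\|_2\ge2t(\bar y-\xi)$.

By \eqref{eq:qprime}, we now have $q'\in[\gamma/2,\gamma]$ wherever $q\ge\xi$. In particular, $q-\xi$ has a positive derivative at each of its zeros. Hence $q\ge\xi$ on all of $[\xi,\bar y]$, and the bounds follow by integration.
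\end{proof}

\section{Constructing hard instances}\label{sec.hard}

The construction uses the two sides of the root for different purposes. Components above the root move it into one of $b$ small intervals. Components below the root do not affect it, so they can cancel the trace that this choice leaves in the sum and the sum of squares. We repeat both steps at $T$ scales.

\subsection{A tree of indistinguishable vectors}

The cancellation rests on Lagrange's four-square theorem.

\begin{lemma}\label{lem.mask}
Let $H,\rho\ge1$ and $s,w$ be integers with $s\equiv w\pmod2$, $|s|\le H\rho$ and $H\rho^2\le w\le3H\rho^2$. Then there are $9H$ integers in $[-2\rho,2\rho]$ with sum $s$ and sum of squares $w$.
\end{lemma}

\begin{proof}
Choose $H$ integers in $[-\rho,\rho]$ with sum $s$. Their sum of squares $w'$ is at most $H\rho^2$ and has the parity of $s$. Hence $(w-w')/2$ is a sum of $H$ integers in $[0,2\rho^2]$. Write each of these as $a_1^2+a_2^2+a_3^2+a_4^2$, and append the eight numbers $\pm a_1,\dots,\pm a_4$.
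\end{proof}

Below, $u$ denotes a word of length at most $T$ over $\{1,\dots,b\}$, and $\omega$ a word of length exactly $T$.

\begin{proposition}\label{prop.tree}
Let $T\ge1$, $b\ge2$, $K\ge2$ and $m\ge0$ be integers such that
\begin{equation}\label{eq:budget}
(m+1000K)\,e^{217T/K}\le N\qquad\text{and}\qquad 2^{11}(64bK)^T\le M .
\end{equation}
Then there are closed intervals $J_u$ and vectors $\bv^\omega\in\{0,\dots,M\}^n$ with $v^\omega_{\max}=M$ that have the following properties.
\begin{enumerate}
\item[(i)] For $|u|<T$, the intervals $J_{u1},\dots,J_{ub}$ are disjoint and contained in $J_u$.
\item[(ii)] $J_\omega$ contains all points within distance $1$ of $\lambda^*(\bv^\omega)$, and at least $m$ components of $\bv^\omega$.
\item[(iii)] An evaluation at a point outside $J_u$ has the same answer for all $\bv^\omega$ with $\omega$ extending $u$.
\end{enumerate}
\end{proposition}

\begin{proof}
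Put $\rho_j=(64bK)^{T-j}$. For each word $u$ of length $j$ we first construct a multiset $U_u$ of integers and set
\[
\xi_u=\lambda^*(U_u),\qquad c_u=\lceil\xi_u\rceil,\qquad J_u=[c_u-8\rho_j,\ c_u+8\rho_j].
\]
We maintain the following conditions: $U_u$ contains $U_\emptyset$ and lies to the right of $J_u$; $J_u\subset J_\emptyset$; $\xi_u\ge\xi_\emptyset$; and $d_j=|U_u|-\tau\ge1$ depends only on $j$.

\emph{Step 1: the initial multiset.}
Let $a=\lceil\tau\rceil+1$, and let $U_\emptyset$ consist of $M$ and $a-1$ copies of $3M/4$. Then $1\le d_0<2$. By \eqref{eq:two} and $\tau\ge2$,
\[
\frac M4\ \ge\ \frac{3M}4-\xi_\emptyset\ \ge\ \frac M4\cdot\frac{\tau/\sqrt2-1}{\tau+2}\ \ge\ \frac M{40}\ \ge\ 27\rho_0 .
\]
Thus $J_\emptyset\subset(0,3M/4)$. Moreover, if $\xi_\emptyset\le\xi<\bar y$ and $\bar y\in J_\emptyset$, then
$\bar y+2(\bar y-\xi)\le\xi_\emptyset+27\rho_0\le3M/4$.
So $U_\emptyset$ supplies the $\tau$ large elements required in every application of Lemma~\ref{lem.steer} below.

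\emph{Step 2: moving the root.}
Let $|u|=j<T$ and $\bar y=c_u+8\rho_j$. Add one copy of $\bar y$ to $U_u$. By Lemma~\ref{lem.steer} with $\gamma\le1/2$, the new root $\xi'$ satisfies $\xi_u\le\xi'\le c_u+4\rho_j$. Next define
\[
g_j=\Big\lceil\frac{d_j+1}K\Big\rceil,\qquad
\gamma_j=\frac{g_j}{d_j+1+g_j}\in\Big[\frac1{K+1},\frac12\Big],\qquad
h_j=\Big\lceil\frac{36\rho_{j+1}}{\gamma_j}\Big\rceil .
\]
Then $bh_j\le36b(K+1)\rho_{j+1}\le\rho_j$. For $\beta=1,\dots,b$, let $U_{u\beta}$ consist of $U_u$, the point $\bar y$, and $g_j$ copies of
\[
y_{u\beta}=c_u+6\rho_j+\beta h_j\ \in\ (c_u+6\rho_j,\ c_u+7\rho_j].
\]
A second application of Lemma~\ref{lem.steer} gives
\[
\xi_u\le\xi_{u\beta}\le\tfrac12(\xi'+y_{u\beta})\le c_u+\tfrac{11}2\rho_j .
\]
It also shows that consecutive roots among $\xi_{u1}<\dots<\xi_{ub}$ differ by at least $18\rho_{j+1}$ and at most $37\rho_{j+1}$. Hence the intervals $J_{u\beta}$ are disjoint, and
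\begin{equation}\label{eq:children}
J_{u\beta}\subset(c_u-\rho_j,\ c_u+6\rho_j),\qquad
{\rm diam}\bigcup_\beta J_{u\beta}\le37b\rho_{j+1}\le\rho_j/K .
\end{equation}
This preserves the stated conditions and proves (i).

\emph{Step 3: matching the moments.}
Working from $j=T$ down to $j=0$, we define multisets $X_u^\omega\subset J_u$ of integers for $|u|=j$ and $\omega$ extending $u$. Their size $m_j$ will depend only on $j$, and their sum and sum of squares only on $u$. Let $X_\omega^\omega$ consist of $m_T=m$ copies of $c_\omega-8$.

Let $|u|=j<T$ and $o=c_u-4\rho_j$. For each $\beta$, take $X_{u\beta}^\omega$ together with $g_j$ copies of $y_{u\beta}$. Let $s^\beta$ and $w^\beta$ be the sums of $z-o$ and of $(z-o)^2$ over the elements $z$ of this multiset. By induction they do not depend on the extension $\omega$ of $u\beta$. Also $s^\beta\equiv w^\beta\pmod2$.

By \eqref{eq:children}, the multisets for $\beta$ and for $1$ can be matched with total displacement at most $(g_j+m_{j+1}/K)\rho_j$. All their elements are within $12\rho_j$ of $o$. With $H=\lceil24(g_j+m_{j+1}/K)\rceil$, we obtain
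\[
|s^1-s^\beta|\le H\rho_j,\qquad |w^1-w^\beta|\le H\rho_j^2 .
\]
Apply Lemma~\ref{lem.mask} with $\rho=\rho_j$, $s=s^1-s^\beta$ and $w=w^1-w^\beta+2H\rho_j^2$, and translate the resulting integers by $o$. This gives a multiset $Y_{u\beta}\subset[c_u-6\rho_j,\ c_u-2\rho_j]$ of size $9H$.

For $\omega$ extending $u\beta$, let $X_u^\omega$ consist of $X_{u\beta}^\omega$, the $g_j$ copies of $y_{u\beta}$, the multiset $Y_{u\beta}$, and the two endpoints of $J_u$. Apart from the endpoints, its first two power sums about $o$ are $s^1$ and $w^1+2H\rho_j^2$ for every $\beta$. This completes the induction.

\emph{Step 4: counting the components.}
Since $d_{j+1}=d_j+1+g_j$, we have $d_{j+1}+3K\le(1+1/K)(d_j+3K)$. Hence $\sum_jg_j\le d_T\le4Ke^{T/K}$. Also
\[
m_j=m_{j+1}+g_j+9H+2\le(1+216/K)\,m_{j+1}+228g_j .
\]
Therefore
\[
d_0+m_0\le2+e^{216T/K}\big(m+912Ke^{T/K}\big)\le N .
\]
So $U_\emptyset\cup X_\emptyset^\omega$ has at most $n$ elements. Pad it with zeros to obtain $\bv^\omega$.

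The vector $\bv^\omega$ consists of $U_\omega$ and of components strictly below $\xi_\omega$. Its auxiliary function agrees with that of $U_\omega$ near $\xi_\omega$, so $\lambda^*(\bv^\omega)=\xi_\omega$ by \eqref{eq:sign}. This proves (ii).

Part (iii) is trivial for $|u|=T$. For $|u|<T$, the components of $\bv^\omega$ outside $J_u$ depend only on $u$. Those inside form $X_u^\omega$, whose size, sum, sum of squares, minimum and maximum depend only on $u$. These data determine every evaluation outside $J_u$.
\end{proof}

\noindent{\bf Remark.}
These vectors are hard for all three problems at once. They satisfy $\lambda^*>0$ and $\|(\bv-\lambda^*\bfo)^+\|_2>1$, so \eqref{eq:x} meets the optimality conditions for $\B_1^t\cap\B_2$. This point lies on both spheres, so it also solves the other two problems.

\subsection{The resulting lower bound}

\begin{proposition}\label{prop.lower}
Assume \eqref{eq:budget}, and let $b\ge1+3P/\varepsilon$ with $0<\varepsilon<1$. For every method there is an $\omega$ such that, on $\bv^\omega$ and with probability at least $1/3$, the method performs at least $(1-\varepsilon)T-1$ rounds. If $P=1$, this remains true when only evaluations of cost at least $m$ are counted.
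\end{proposition}

\begin{proof}
Choose $\omega$ uniformly at random, and regard the output as a point chosen in one extra round. At any time, let $Z\in\{0,\dots,T+1\}$ be the number of prefixes $u$ of $\omega$ for which $J_u$ contains a point already chosen. By nesting, these are the $Z$ shortest prefixes. Initially $Z=0$, and a correct output forces $Z=T+1$. Call a round \emph{productive} if it increases $Z$, and call the increase minus one its \emph{excess}.

Fix the random choices of the method. Before a given round, condition on $Z=j\le T$ and on the prefix $u$ of length $j$. All earlier points avoid $J_u$. By Proposition~\ref{prop.tree}(iii), the run so far is the same for every extension of $u$. Hence the remaining letters of $\omega$ are still uniform, the next points are fixed, and it is determined whether the round is productive.

An excess of at least $i\ge1$ requires a point in the correct one of $b^i$ disjoint intervals. This has probability at most $Pb^{-i}$. So a productive round has conditional expected excess at most $P/(b-1)\le\varepsilon/3$.

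There are at most $T+1$ productive rounds, so the expected total excess is at most $\varepsilon(T+1)/3$. By Markov's inequality, with probability at least $1/3$ the output is correct and the total excess is at most $\varepsilon(T+1)$. In that event at least $(1-\varepsilon)(T+1)$ rounds are productive, and at most one of them is the extra round. Averaging gives the required $\omega$.

Finally, let $P=1$. The point of a productive round lies in an interval $J_u\supset J_\omega$ that contains no earlier point. Its cost is therefore at least $m$.
\end{proof}

\section{Algorithms for solving $\phi=0$}\label{sec.alg}

\subsection{Quadratic steps with a grid}

Algorithm~\ref{alg} places its points just beyond the root of the current quadratic piece. Its output is within distance $1$ of $\lambda^*$ by Lemma~\ref{lem.step}(ii) and \eqref{eq:sign}.

\begin{algorithm}[ht]
\caption{Quadratic steps with a grid of $P$ points.}\label{alg}
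\begin{algorithmic}[1]
\STATE Input an evaluated point $l$ with $\phi(l)>0$, and $\eta\in(0,1/16]$.
\LOOP
\STATE Set $q=Q(l)$ and $p_i=q+1+4i\eta(q-l)/P$ for $i=0,\dots,P-1$.
\STATE Evaluate at $p_0,\dots,p_{P-1}$ in one round.
\STATE If $\phi(p_0)\le0$, output $q$ and stop.
\STATE Replace $l$ by the largest $p_i$ with $\phi(p_i)>0$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop.alg}
Let $\bv\in[0,M]^n$.
\begin{enumerate}
\item[(i)] From any starting point, Algorithm~\ref{alg} stops in fewer than $N+1$ rounds.
\item[(ii)] With a suitable initialization, the total number of rounds is at most
\[
\frac{L+4\nu}{\log(P/(8\eta))}+\frac{4\nu}\eta+\log L+6 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If a round does not stop, then $Q(l)<\lambda^*$, so $D(l)$ drops by at least one by Lemma~\ref{lem.step}(ii). Since $0<D(l)\le N$, the values of $l$ form a finite sequence $l_0<\dots<l_k<\lambda^*$ with $k<N$. There are $k+1$ rounds. Note also that $D(l_{k-1})>1$ if $k\ge1$.

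(ii) Evaluate at $v_{\max}-M$ and at $v_{\max}-1$. If $\phi(v_{\max}-M)\le0$, output $\lambda^*=Q(v_{\max}-M)$. If $\phi(v_{\max}-1)>0$, output $v_{\max}$. Otherwise, binary search with $\lceil\log L\rceil$ evaluations finds $j\in\{1,\dots,L\}$ such that
\[
l_0:=v_{\max}-2^j<\lambda^*\le v_{\max}-2^{j-1}.
\]
Start the algorithm at $l_0$. We may assume $k\ge2$.

Put $\bz=(\bv-\lambda^*\bfo)^+$ and $\sigma=A(\lambda^*)/\tau>0$. From $\phi(\lambda^*)=0$ we get $\|\bz-\sigma\bfo\|_2^2=N\sigma^2$. Hence
\[
\lambda^*-l_0\le v_{\max}-\lambda^*\le(1+\sqrt N)\sigma .
\]
Since $A$ is $n$-Lipschitz and $n/\tau\le N$, it follows that
$A(l_0)/A(\lambda^*)\le1+N(1+\sqrt N)\le N^3$.
Moreover $\phi(l_0)\le MG(l_0)$, while $\phi(l_{k-2})\ge G(l_{k-1})$ because $l_{k-1}-l_{k-2}\ge1$. Thus
\begin{equation}\label{eq:range}
\frac{G(l_0)}{G(l_{k-1})}\le N^4,\qquad \frac{\phi(l_0)}{\phi(l_{k-2})}\le MN^4 .
\end{equation}

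We claim that every update $l\to l'$ satisfies
\begin{equation}\label{eq:dich}
G(l')\le(1-\eta)G(l)\qquad\text{or}\qquad\phi(l')\le(8\eta/P)\,\phi(l).
\end{equation}
Suppose the first inequality fails. By convexity,
\[
0<\phi(l')\le\phi(l)-(1-\eta)G(l)(l'-l).
\]
Let $\Delta=Q(l)-l\le l'-l$. Lemma~\ref{lem.step}(i) gives $\phi(l')\le\eta\phi(l)$, which settles $P=1$. It also gives $l'-l<\Delta/(1-\eta)\le(1+2\eta)\Delta$. For $P\ge2$ this shows that $l'$ is not the last grid point. Hence $\lambda^*-l'\le4\eta\Delta/P$, and
\[
\phi(l')\le4\eta G(l)\Delta/P\le8\eta\phi(l)/P .
\]
This proves the claim.

By \eqref{eq:range}, at most $4\nu/\eta$ of the first $k-2$ updates satisfy the first inequality in \eqref{eq:dich}. At most $(L+4\nu)/\log(P/(8\eta))$ of them satisfy the second. Adding the other rounds proves (ii).
\end{proof}

\subsection{The QASB method}

The following count applies to any method that advances at least as far as the quadratic step. It needs no special initialization.

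\begin{lemma}\label{lem.count}
Let $\bv\in[0,M]^n$, $k\ge2$ and $0\le l_0<\dots<l_k<\lambda^*$. Suppose that $l_{i+1}\ge Q(l_i)$ for all $i<k$, that $l_k-l_{k-2}\ge1$, and that $D(l_0)\le\kappa D(l_k)$. Then for every $\eta\in(0,1)$,
\[
k\le2+\frac{\ln\kappa}\eta+\frac{2(L+\log\kappa)}{\log(1/\eta)} .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.step}(ii), each step has $D(l_{i+1})\le(1-\eta)D(l_i)$ or $\phi(l_{i+1})\le\eta\phi(l_i)$. There are at most $(\ln\kappa)/\eta$ steps of the first kind.

We have $A(\lambda)\le I_{l_0}(M-\lambda)$ on $[l_0,\lambda^*]$, and $A(\lambda)\ge I_{l_k}(l_k-\lambda)$ on $[l_k-1,l_k]$. Integrating $G=2AD$ gives
\[
\phi(l_0)\le D(l_0)I_{l_0}M^2,\qquad \phi(l_{k-2})\ge D(l_k)I_{l_k}.
\]
Since $I_{l_0}/I_{l_k}\le D(l_0)/D(l_k)\le\kappa$, we get $\phi(l_0)/\phi(l_{k-2})\le\kappa^2M^2$. This bounds the number of steps of the second kind among the first $k-2$.
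\end{proof}

An iteration of QASB \cite[Algorithm 3]{LWS} starts from a bracket $[l,r]$ and stops if $\lambda_Q=Q(l)$ is the root. Otherwise it computes the secant point $\lambda_S\in[\lambda^*,r]$ and bisects $[\lambda_Q,\lambda_S]$. We take the new bracket to be the half that contains the root, as in the illustrative run in \cite{LWS}. Each iteration uses at most three evaluations.

\begin{proposition}\label{prop.qasb}
Let $\bv\in\{0,\dots,M\}^n$. From any valid bracket in $[0,M]$, QASB with zero tolerance finds the exact root in
$O(\min\{N,\,L/\log(2+\chi)\})$ iterations.
\end{proposition}

\begin{proof}
Let $l_0<\dots<l_k<\lambda^*$ be successive left endpoints, where we may assume $k\ge3$. By Lemma~\ref{lem.step}(ii), each interval $[l_i,l_{i+1})$ contains a component of $\bv$. Hence $k<N$ and $D(l_{k-1})>1$. Since the components are integers, we also have $l_{i+2}-l_i>1$.

The bracket is at least halved in each iteration, so $k\le L+2$. This suffices for $\chi<2$. For $\chi\ge2$, apply Lemma~\ref{lem.count} to $l_0,\dots,l_{k-1}$ with $\kappa=N$ and $\eta=\chi^{-1/2}$. It gives
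\[
k\le3+\frac L{\sqrt\chi}+\frac{4(L+\nu)}{\log\chi}=O\Big(\frac L{\log\chi}\Big).\qedhere
\]
\end{proof}

\noindent{\bf Remark.}
The bound fails for SSNSB. Take $\bv=(M,M-1,\dots,M-1)$ and start at $l=0$. By \eqref{eq:two}, $M-2\le\lambda^*<M-1$, so QASB stops in its first iteration. The Cauchy--Schwarz inequality gives $\phi(l)\le A(l)^2D(l)/I_l$, so a Newton step has length $\phi(l)/G(l)\le(M-l)/2$. The midpoint of the Newton and secant points is then at most $M-(M-l)/4$. Hence SSNSB needs at least $L/2-1$ iterations to bring this midpoint, which is its output, within distance $1$ of $\lambda^*$.

\subsection{Reducing the number of scanned components}

\begin{proposition}\label{prop.work}
There is a deterministic method with total cost $O(n\min\{N,L/\log L\})$.
\end{proposition}

\begin{proof}
Every evaluation costs at most $n$. Evaluate at $0$, and output $Q(0)$ if $\phi(0)\le0$. Otherwise Proposition~\ref{prop.alg}(i) gives the bound $O(nN)$. For the other bound we use three phases.

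First, run Algorithm~\ref{alg} with $P=1$ from $l=0$, until it stops or $D(l)\le n/L^3$. Apply Lemma~\ref{lem.count}, with $\kappa=L^3$ and $\eta=L^{-1/2}$, to the iterates with $D(l)>n/L^3$. It shows that this phase takes $O(L/\log L)$ evaluations.

Second, evaluate at $r=M$ and maintain a bracket $l<\lambda^*\le r$, of length $h=r-l$. Take $q$ and $S$ from Lemma~\ref{lem.step} and put $\theta=q+S$. If $h\le1$ or $S=0$, output $q$. (If $S=0$, then $q=\lambda^*$ by parts (ii) and (iii) of that lemma.) Otherwise evaluate at those of the points $\theta\pm h/(2L)$ that lie in $(l,r)$, and shrink the bracket. If the new bracket lies between these two points, its length is at most $h/L$ and we repeat. This happens $O(L/\log L)$ times.

In the remaining case, every component $v_i$ in the new bracket satisfies
\[
|\theta-v_i|\ge\max\{h/(2L),\,S-h\}\ge S/(2L+1).
\]
By Lemma~\ref{lem.step}(iii), there are at most $(2L+1)^2n/L^3\le9n/L$ such components. The third phase is bisection. It takes at most $L$ evaluations, of total cost at most $9n$.
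\end{proof}

\section{The complexity of solving $\phi=0$}\label{sec.main}

We now match the bounds. At least one evaluation is always needed, since $(M,\dots,M)$ has root $M$ while $(M,0,\dots,0)$ has a negative root. Thus $\Rnd\ge1$ and $\Wrk\ge n$.

\begin{theorem}\label{thm.rounds}
Let $2\le t^2\le n-2$, $L\ge2$ and $P\ge1$, and define $\Gamma$ by \eqref{eq:Gamma}.
\begin{enumerate}
\item[(i)] $\Rnd=\Theta(\min\{N,\,1+L/\Gamma\})$.
\item[(ii)] If $L/\Gamma\le10^{-6}N$, then
\[
\Rnd=\frac L\Gamma\left(1+O\Big(\frac{\log(2\Gamma)}\Gamma\Big)\right)+O(1).
\]
\end{enumerate}
The upper bounds are attained by deterministic methods.
\end{theorem}

\begin{proof}
\emph{Upper bounds.}
An evaluation at $0$ and Proposition~\ref{prop.alg}(i) give $\Rnd\le N+2$. It remains to prove the upper bound in (ii), which we do without the restriction on $L/\Gamma$.

Suppose $\chi\le16\Gamma^3$. After evaluating at $0$, divide the bracket into $P+1$ equal parts in each round. This takes at most $2+L/\log(P+1)$ rounds. The bound follows because
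\[
\log(P+1)\ge\max\{1,\ \Gamma-O(\log(2\Gamma))\}.
\]

Suppose $\chi>16\Gamma^3$, and use Proposition~\ref{prop.alg}(ii) with $\eta=\Gamma^2/\chi$. Then $\nu\le\nu/\eta=L/\Gamma^2$. Also $\log L=O(L/\Gamma^2)$, since $L\ge\chi>\Gamma^3$. Finally,
\[
\log\frac P{8\eta}=\log\frac{P\chi}{8\Gamma^2}\ge\max\{1,\ \Gamma-O(\log(2\Gamma))\},
\]
and the bound follows again.

\emph{Lower bounds.}
For bounded $N$ both follow from $\Rnd\ge1$, so let $N$ exceed a large absolute constant. We claim that for every integer $T$ with $1\le T\le\min\{10^{-6}N,L/\Gamma\}$ there is an integer $K$ such that
\begin{equation}\label{eq:K}
2\le K\le C(1+\chi),\qquad 1000Ke^{217T/K}\le N,
\end{equation}
where $C\ge1$ is absolute.

If $T\le N^{1/4}$, take $K=2+\lceil434T/\ln N\rceil$. Then $1000K$ and $e^{217T/K}$ are both at most $\sqrt N$, and $K=O(1+\chi)$ because $T\le L$. If $T>N^{1/4}$, take $K=217T$. The second condition holds because $217000e<10^6$. For the first, $L\ge T$ gives $\Gamma\ge\log(N^{1/4}/\nu)\ge\nu/8$, and so $T\le L/\Gamma\le8\chi$. This proves the claim.

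Now set $\varepsilon=1/(2\Gamma)$, $b=1+\lceil6P\Gamma\rceil\le8P\Gamma$, $m=0$ and
\[
\Gamma'=\Gamma+\log(512C\Gamma),\qquad
T=\Big\lfloor\min\Big\{10^{-6}N,\ \frac{L-11}{\Gamma'}\Big\}\Big\rfloor .
\]
If $T\ge1$, choose $K$ as in \eqref{eq:K}. Then $\log(64bK)\le\Gamma'$, so \eqref{eq:budget} holds, and Proposition~\ref{prop.lower} yields
\[
\Rnd\ge\Big(1-\frac1{2\Gamma}\Big)T-1 .
\]
This inequality is trivial for $T<1$. Since $\Gamma'=\Gamma+O(\log(2\Gamma))$ and $\Rnd\ge1$, both lower bounds follow.
\end{proof}

Table~\ref{tab} lists some cases with $P=1$. By Proposition~\ref{prop.qasb}, QASB has the optimal order on integer data for all admissible $n$, $t$ and $L$. Theorem~\ref{thm.rounds} also shows that, however large $P$ is, $\Omega(N)$ rounds are needed once the precision is high enough.

\begin{table}[ht]
\centering
\caption{Optimal number of evaluations for $P=1$, as $N\to\infty$ with $a$ fixed.}\label{tab}
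\begin{tabular}{ll}\hline
Precision & $\Rnd$\\ \hline
$L\le\log N$ & $\Theta(L)$\\
$L\sim(\log N)^{1+a}$, $a>0$ & $(1+o(1))\,L/(a\log\log N)$\\
$L\sim N^a$, $0<a\le1$ & $(1+o(1))\,L/(a\log N)$\\
$L\ge N\log N$ & $\Theta(N)$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm.work}
Let $2\le t^2\le n/2$ and $L\ge2$. Then
\[
\Wrk=\Theta\big(n\min\{n,\,L/\log L\}\big),
\]
and the upper bound is attained by a deterministic method.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop.work}. For the lower bound, let $T=\lfloor c\min\{n,L/\log L\}\rfloor$ with a small absolute constant $c>0$. If $T<4$, the bound $\Wrk\ge n$ suffices. Otherwise take $\varepsilon=1/2$, $b=7$, $K=217T$ and $m=\lfloor N/6\rfloor$. The conditions \eqref{eq:budget} become
\[
(m+217000T)\,e\le N,\qquad 11+T\log(97216\,T)\le L .
\]
Both hold for small $c$, since $N\ge n/2$. Proposition~\ref{prop.lower} now gives $\Wrk\ge(T/2-1)m=\Omega(nT)$.
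\end{proof}

In this range of $t$, a worst-case cost of $O(n\log n)$ is therefore attainable by evaluations exactly when $L=O(\log n\log\log n)$. For $L\ge n\log n$, every such method has quadratic worst-case cost.

\medskip
\noindent{\bf Remark.}
Both theorems also hold for computing the \emph{exact} root of $\bv\in\{0,\dots,M\}^n$. The lower bounds use only such vectors. For the upper bounds, an evaluation at an integer $p$ determines $\phi$ on $[p-1,p]$. Three more evaluations thus turn an approximation within distance $1$ into $\lambda^*$ itself.

\section{Conclusions}\label{sec.concl}

We have determined the worst-case cost of solving the equation $\phi=0$ behind the projections \eqref{prob}, both in rounds of evaluations and in scanned components. For one evaluation at a time, bisection has the optimal order while $L=O(\log N)$. Beyond that range, quadratic steps save a factor $\log(L/\log N)$, and no other choice of points saves more until the count reaches the order of $N$. We have not determined the leading constant when $\Gamma$ is bounded or when $\Rnd$ is proportional to $N$.

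\begin{thebibliography}{99}

\bibitem{LWS} H. Liu, H. Wang, M. Song. A unified approach for projections onto the intersection of $\ell_1$ and $\ell_2$ balls or spheres. arXiv:1911.03946 (2019).

\bibitem{Hoyer04} P. O. Hoyer. Non-negative matrix factorization with sparseness constraints. J. Mach. Learn. Res. 5, 1457--1469 (2004).

\bibitem{Witten09} D. M. Witten, R. Tibshirani, T. Hastie. A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. Biostatistics 10, 515--534 (2009).

\bibitem{TRP15} M. Thom, M. Rapp, G. Palm. Efficient dictionary learning with sparseness-enforcing projections. Int. J. Comput. Vis. 114, 168--194 (2015). arXiv:1604.04767.

\bibitem{YSF12} A. W. Yu, H. Su, L. Fei-Fei. Efficient Euclidean projections onto the intersection of norm balls. Proc. ICML (2012). arXiv:1206.4638.

\bibitem{Brucker84} P. Brucker. An $O(n)$ algorithm for quadratic knapsack problems. Oper. Res. Lett. 3, 163--166 (1984).

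\bibitem{Condat16} L. Condat. Fast projection onto the simplex and the $\ell_1$ ball. Math. Program. 158, 575--585 (2016).

\bibitem{Condat26} L. Condat. Linear-time projection onto the $\ell_{1,\infty}$ norm ball. arXiv:2612.41356 (2026).

\bibitem{Radzik92} T. Radzik. Newton's method for fractional combinatorial optimization. Proc. 33rd FOCS, 659--669 (1992).

\bibitem{ME94} S. T. McCormick, T. R. Ervolina. Computing maximum mean cuts. Discrete Appl. Math. 52, 53--70 (1994).

\bibitem{DKNV23} D. Dadush, Z. K. Koh, B. Natura, L. A. V\'egh. An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. Math. Oper. Res. 48, 1934--1958 (2023).

\bibitem{CMS14} R. Cominetti, W. F. Mascarenhas, P. J. S. Silva. A Newton's method for the continuous quadratic knapsack problem. Math. Program. Comput. 6, 151--169 (2014).

\bibitem{GJ59} O. Gross, S. M. Johnson. Sequential minimax search for a zero of a convex function. Math. Comp. 13, 44--51 (1959).

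\bibitem{Sikorski82} K. Sikorski. Bisection is optimal. Numer. Math. 40, 111--117 (1982).

\bibitem{NRW95} E. Novak, K. Ritter, H. Wo\'zniakowski. Average-case optimality of a hybrid secant-bisection method. Math. Comp. 64, 1517--1539 (1995).

\bibitem{NY83} A. S. Nemirovsky, D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley (1983).

\bibitem{MSV26} N. Megow, C. Stein, J. Verschae. Distributionally robust search: the power of information and the limits of moments. arXiv:2611.04559 (2026).

\end{thebibliography}

\end{document}
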